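# What Gradient Matching Measures in a Dropout Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient matching estimates implicit regularization by regressing the loss gradient of a trained network on the gradient of a candidate penalty. Applied to dropout with a ridge candidate, it returns tiny coefficients, poor fits and no consistent trend in the dropout rate. We ask what these numbers measure, and compute them for a logistic readout on a dropout layer of width $w\to\infty$, trained for time $t$ on a fixed dataset. While $\log t\ll w$, dropout leaves the weights unchanged to leading order. Yet once $\log t\gg\sqrt w$, the fit typically collapses to that of a single training example, and dropout *lowers* the fitted coefficient. For positive activations we also find the solution at convergence. It maximizes a Chernoff exponent, and a cotangent equation fixes its scale. The fitted coefficient is then $e^{-\Gamma w+o(w)}$ for an explicit $\Gamma$, and it overtakes the no-dropout control only at $\log t\approx\Gamma w$. On symmetric data at rate $1/2$, each weight converges to the coefficient of a logistic regression on that unit alone.

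## 1 Introduction

Dropout [2] is usually explained as an adaptive $\ell_2$ penalty [3, 4]. Rudoler, Tan, Hooker and Kording [1] propose to measure such effects directly, by asking which multiple of a candidate penalty's gradient best cancels the loss gradient at the trained weights. For dropout on MNIST, a ridge candidate gives coefficients as small as $10^{-9}$ and a low goodness of fit $R^2_{\rm grad}$. The coefficient turns upward with the dropout rate in narrow networks, but is flat or falls in wide ones. Dropout nevertheless improves test accuracy in the configuration they examine.

Existing theory does not predict these measurements. Taylor expansions need the noise in the logits to be small. Infinite-width limits cover bounded training times, over which the dropout penalty at a fixed rate disappears [6, 7]. Appendix D discusses this work further.

We ask what the fitted coefficient and the goodness of fit converge to, as functions of width, dropout rate and training time. The answer comes from a mismatch between two margins. Dropout training balances the hard examples according to an exponential moment of their noisy margins, whereas gradient matching reads their clean margins. The two differ by order $(\log t)^2/w$, and the loss gradient is exponential in that difference.

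We obtain the following results.

- **A poor fit to an unchanged model.** For $1\ll\log t\ll w$ we give limits for both diagnostics. Ridge retraining recovers the weights throughout this range, although $R^2_{\rm grad}$ can fall to $1/n$ on $n$ examples. This result allows a trained ReLU hidden layer.
- **The implicit bias at convergence.** We identify the direction and scale of the limiting weights under the exact logistic loss.
- **When the measured effect changes sign.** Dropout appears to remove ridge regularization from $\log t\asymp\sqrt w$ until $\log t\approx\Gamma w$.
- **A perfect fit with the wrong sign.** The standard second-order dropout penalty attains $R^2_{\rm grad}\to1$ with a negative coefficient, even at exact convergence.

## 2 Measuring dropout by gradient matching

### 2.1 Framework

**Setup.** Fix examples $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$. The last hidden layer has units $\phi_1,\dots,\phi_w$, and unit $j$ is described by the vector $z^j=(y_i\phi_j(x_i))_{i\le n}$. Let $p\in(0,1)$ be the dropout rate and $q=1-p$. The masks $\zeta_j$ are independent, equal to $1/q$ with probability $q$ and to $0$ otherwise. A readout $\theta\in\mathbb R^w$ has clean and noisy margins
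$$m_i=\sum_j\theta_jz^j_i,\qquad M_i=\sum_j\zeta_j\theta_jz^j_i .$$
With $\ell(u)=\log(1+e^{-u})$ and $g=-\ell'$, put $\mathcal L=\sum_i\ell(m_i)$ and $\mathcal L_p=\sum_i\mathbb E\,\ell(M_i)$. We train by
$$\dot\theta=-\tfrac1w\nabla\mathcal L_p(\theta),\qquad\theta(0)=0,$$
with the units frozen unless stated otherwise. We write $T=\log t$. All limits are as $w\to\infty$.

**Assumption 1.** The $z^j$ lie in $[-1,1]^n$, and their empirical law converges weakly to a law $\nu$. Writing $\langle f\rangle=\int f\,d\nu$, the kernel $K=\langle zz^\top\rangle$ is positive definite.

**Assumption 2** (used at convergence). Both labels occur, $\phi_j(x_i)\ge\delta>0$ for all $i,j$, and $\operatorname{supp}\nu$ is connected.

For example, sigmoid or rescaled softplus units with independent weights drawn uniformly from a ball satisfy both assumptions almost surely, provided both labels occur and $K$ is nonsingular.

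**The diagnostics.** For the candidate $\lambda\|\theta\|^2$, the estimator and goodness of fit of [1], computed on the readout coordinates, are
$$\hat\lambda=\frac{\sum_im_ig(m_i)}{2\|\theta\|^2},\qquad R^2_{\rm grad}=\frac{\big(\sum_im_ig(m_i)\big)^2}{\|\nabla\mathcal L\|^2\,\|\theta\|^2}.\tag{1}$$
Let $\hat\lambda_0$ be the coefficient fitted to a control trained for the same time with $p=0$.

### 2.2 Two limiting classifiers

**Maximum margin.** Let $\alpha\in\mathbb R^n$ be the unique vector with $\alpha_i\ge0$, $(K\alpha)_i\ge1$ and $\alpha_i((K\alpha)_i-1)=0$ for all $i$. The maximum-margin readout gives a unit $z$ the weight $\alpha\cdot z$. Its squared normalized margin is $\gamma^2=1/\sum_i\alpha_i$. Put $v_i=\langle(\alpha\cdot z)^2z_i^2\rangle$, so that $v_i\ge(K\alpha)_i^2\ge1$.

**Maximum Chernoff exponent.** Define the strictly concave function
$$\psi(u)=-\log\mathbb E e^{-\zeta u}=-\log(p+qe^{-u/q}).$$
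For a continuous rule $b(z)$ assigning weights to units, set
$$F_i(s)=\langle\psi(s\,b(z)z_i)\rangle,\qquad I_i(b)=\sup_{s\ge0}F_i(s),\qquad V=\sup_b\min_iI_i(b).$$
Here $I_i(b)$ is the exponential rate, in $w$, of the probability that a mask causes an error on example $i$.

**Proposition 1 (Optimal rule).** *Under Assumptions 1 and 2, $V>0$ is attained by a continuous $b$, unique on $\operatorname{supp}\nu$ up to a positive factor. For this $b$, each $F_i$ has a unique maximizer $s_i\in(0,\infty)$. There is a probability vector $\kappa$ supported on $\{i:I_i(b)=V\}$ such that*
$$\sum_i\kappa_iz_i\,\psi'\big(s_ib(z)z_i\big)=0\qquad(z\in\operatorname{supp}\nu).\tag{2}$$

We call any such $\kappa$ a *multiplier*. The exponents $I_i$ do not determine the scale of the weights, so we need two more numbers. Let $\rho_0$ be the least $\rho>0$ with $F_i(\min(\rho,s_i))\ge V$ for all $i$. Let $\rho_\kappa$ be the unique root of
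$$\sum_i\kappa_i\cot(\pi s_i/\rho)=0,\qquad\rho>\max_{i:\kappa_i>0}s_i.\tag{3}$$
The left side increases from $-\infty$ to $+\infty$ on this range. Both $\rho_0$ and $\rho_\kappa$ are at most $2\max_is_i$.

## 3 Theoretical Studies

**Before dropout changes the classifier.** We begin with times that are subexponential in the width.

**Theorem 1 (Subexponential times).** *Under Assumption 1, let $T\to\infty$ and $T/w\to0$. Then $\hat\lambda_0\sim w/(2tT)$, and the following hold.*

*(a) Uniformly in $j$, $\theta_j=\frac Tw(\alpha\cdot z^j+o(1))$. The same is true of the control and of the minimizer of $\mathcal L+\hat\lambda\|\cdot\|^2$.*

*(b) If $T^2/w\to\xi\in[0,\infty)$, put $\beta_i=\alpha_i\exp(-\frac p{2q}\xi v_i)$. Then*
$$\frac{\hat\lambda}{\hat\lambda_0}\to\frac{\sum_i\beta_i}{\sum_i\alpha_i},\qquad R^2_{\rm grad}\to\frac{\gamma^2\,(\sum_i\beta_i)^2}{\beta^\top K\beta}.$$

*(c) If $T^2/w\to\infty$, then $\hat\lambda/\hat\lambda_0\to0$. Suppose also that a single example $k$ minimizes $v_i$ among those with $(K\alpha)_i=1$, and that $\alpha_k>0$. Then $R^2_{\rm grad}\to\gamma^2/K_{kk}$.*

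*All of this remains true for a two-layer network with a Lipschitz activation whose hidden weights follow the same flow. In that case $z^j$ refers to initialization, and retraining refits the readout.*

For $\xi=0$ both limits in (b) equal one. For $\xi>0$ the limiting coefficient is strictly *decreasing* in the dropout rate.

As an example of (c), let the coordinates of $z$ be independent and centered, with equal variances and distinct fourth moments. Then $R^2_{\rm grad}\to1/n$, although ridge retraining recovers every weight to leading order. A low score therefore need not mean that ridge fails to reproduce the model.

**At convergence.** Under Assumption 2, $\mathcal L_p$ has a unique minimizer [5].

**Theorem 2 (Implicit bias of dropout).** *Under Assumptions 1 and 2, let $\theta$ be the minimizer of $\mathcal L_p$, or the flow at a time with $\liminf T/w>V$. Every subsequence of widths has a further subsequence along which, for some multiplier $\kappa$ and $\rho=\max(\rho_0,\rho_\kappa)$,*
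$$\frac1w\sum_j\big(\theta_j-\rho\,b(z^j)\big)^2\to0,\qquad\mathcal L_p(\theta)=e^{-Vw+o(w)},\qquad\hat\lambda=e^{-\Gamma w+o(w)}.$$
*Here*
$$\Gamma=\rho\min_i\langle bz_i\rangle,\qquad V<\Gamma\le\tfrac2\delta\log\tfrac1p.$$
*If the minimum is attained at a single $k$, then*
$$R^2_{\rm grad}\to\frac{\langle bz_k\rangle^2}{\langle b^2\rangle K_{kk}}\le\frac{\gamma^2}{K_{kk}}.$$
*No subsequences are needed if the multiplier is unique or all the $s_i$ are equal.*

The theorem does not depend on how the units were obtained. It applies to stationary points of fully trained networks of any depth, with dropout on the last hidden layer, whenever the learned activations satisfy the assumptions.

Ridge retraining now gives $\theta_j=\Gamma\,\alpha\cdot z^j+o(1)$, by Lemma 1 below. This is linear in $z^j$, whereas (2) forces $b(cz)=b(z)/c$. So retraining fails whenever $\operatorname{supp}\nu$ has an interior point.

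Since $\psi(u)=\log\frac1p-\ell(u/q-\log\frac qp)$, equation (2) says that each weight solves its own one-feature logistic regression. The units interact only through the shared numbers $\kappa_i,s_i,\rho$. Symmetry removes even this interaction.

**Corollary 1 (Units fitted separately).** *In Theorem 2, suppose $\nu$ is invariant under a group of maps $z\mapsto\pm(z_{\sigma(i)})_i$ whose permutations $\sigma$ act transitively. If $p=1/2$, then in mean square over $j$,*
$$\theta_j-\arg\min_{x\in\mathbb R}\sum_i\ell(xz^j_i)\to0.$$

The symmetry holds, for instance, for equally spaced inputs on a circle with alternating labels and rotation-invariant hidden weights. Fitting features separately, as naive Bayes does, is usually associated with the limit $p\to1$ [11]. In a wide layer it occurs at rate $1/2$, with exactly the right scale.

**The change of sign.** We next compare dropout with the control at exponential times.

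**Theorem 3 (Comparison with the control).** *Let $T/w\to\tau\in(0,\infty)$.*

*(a) Under Assumption 1, if $\tau\le V$, then $\hat\lambda/\hat\lambda_0\to0$ exponentially in $w$.*

*(b) Under both assumptions, if $\tau>V$, then $\frac1w\log(\hat\lambda/\hat\lambda_0)\to\tau-\Gamma$ along the subsequences of Theorem 2.*

Thus $\hat\lambda$ lies below the control from $T\asymp\sqrt w$ until $T\approx\Gamma w$, and above it afterwards.

Now fix the budget $\tau$ and vary $p$. As $p\to0$, $\psi$ tends locally uniformly to the identity, so $V\to\infty$ and small rates lower $\hat\lambda$. Every rate $p>e^{-\delta\tau/2}$ raises it. The dependence on $p$ is therefore a dip followed by an upturn. At equal training time, narrower layers have larger $\tau$ and reach the upturn sooner. This agrees qualitatively with Figure 5 of [1].

**An adaptive candidate.** One might try to repair the fit with the second-order dropout penalty of [3],
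$$\mathcal R_2(\theta)=\frac p{2q}\sum_i\ell''(m_i)Q_i,\qquad Q_i=\sum_j(\theta_jz^j_i)^2 .$$
Its predicted coefficient is $+1$.

**Corollary 2 (Perfect fit, wrong sign).** *In Theorem 1(c) or Theorem 2, suppose the single example $k$ exists. Gradient matching with the candidate $\mu\mathcal R_2$, $\mu\in\mathbb R$, gives $R^2_{\rm grad}\to1$ and $\hat\mu\sim-2q/(pQ_k)<0$.*

## 4 Conclusions

Dropout begins to affect the gradient-matching diagnostics at $\log t\asymp\sqrt w$, but affects the classifier only at $\log t\asymp w$. Beyond the first scale, the clean gradient is typically that of one example. A poor fit can then accompany successful retraining, and a perfect fit can have the wrong sign.

These results have limits. We treat dropout on the last hidden layer, a fixed training set and the mask-averaged flow. The experiment in [1] uses inner layers, minibatches and a penalty on all weights, so our theorems do not cover it. Assumption 2 excludes ReLU, for which a unit that fires on only one class has no finite optimal weight. We have also not shown that the multiplier is always unique. Joint limits in $n$ and $w$ remain open.

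## A Dynamics at subexponential times

**Setup.** Throughout the appendices, $G_i=\mathbb E g(M_i)$ and $K_w=\frac1w\sum_jz^jz^{j\top}\to K$. Positive constants $c,C$ do not depend on $w$.

**Lemma 1 (Ridge solutions).** *If $S=\log(w/2\lambda)\to\infty$, the minimizer of $\mathcal L+\lambda\|\theta\|^2$ satisfies $\theta_j=\frac Sw(\alpha\cdot z^j+o(1))$ uniformly in $j$.*

*Proof.* Stationarity gives $\theta_j=\eta\cdot z^j/w$ with $\eta_i=e^Sg((K_w\eta)_i)$. Since $g(u)\le e^{-u}$,
$$\eta^\top K_w\eta\le\sum_i\eta_i(S-\log\eta_i)\le S\sum_i\eta_i+n,$$
so $\eta=O(S)$. Hence $g((K_w\eta)_i)\to0$ and $(K_w\eta)_i=S-\log\eta_i+o(1)$. Every limit point of $\eta/S$ therefore satisfies the conditions defining $\alpha$. ∎

**Proof of Theorem 1.** Write $t_w$ for the final time.

*Reduction to $n$ equations.* Let $A(t)=\int_0^t\sum_iG_i$ and
$$\Psi_i=\sum_j\psi(\theta_jz^j_i)=-\log\mathbb Ee^{-M_i}.$$
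The flow is $\dot\theta_j=\frac1w\sum_iz^j_i\,\mathbb E[\zeta_jg(M_i)]$. If the hidden layer is trained, also $\|\dot z^j\|\le\frac Cw|\theta_j|\sum_iG_i$. While $A\le w$, it follows that $\theta_j=O(A/w)$ and that $z^j$ moves by $O(A^2/w^2)$.

Since $|(\log g)'|\le1$, we have $\mathbb E[\zeta_jg(M_i)]=G_i(1+O(|\theta_j|))$. Also $\psi(u)=u-\frac p{2q}u^2+O(u^3)$ and $\psi'(u)=1+O(u)$. Therefore
$$\dot\theta_j=\frac1w\sum_iG_i\big(z^j_i+O(A/w)\big),\qquad\dot\Psi=KG+O\big(A/w+\|K_w-K\|\big)\|G\|.\tag{4}$$
From $e^{-u}-e^{-2u}\le g(u)\le e^{-u}$ we get
$$1-e^{-\Psi_i+CA^2/w}\le G_ie^{\Psi_i}\le1.\tag{5}$$
Thus $x_i=te^{-\Psi_i}$ satisfies
$$\frac{dx_i}{d\log t}=x_i\big(1-(Kx)_i+\varepsilon_i\big),$$
$$\|\varepsilon\|\le C\|x\|\Big(\frac Aw+\|K_w-K\|+\max_ie^{-\Psi_i+CA^2/w}\Big).$$

*A Lyapunov function.* We use Volterra's function $H(x)=\sum_i\big(x_i-\alpha_i-\alpha_i\log(x_i/\alpha_i)\big)$, where the $i$th term is $x_i$ if $\alpha_i=0$. Its sublevel sets are bounded and shrink to $\alpha$. The conditions defining $\alpha$ give $(x-\alpha)\cdot(\mathbf 1-K\alpha)\le0$, so
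$$\frac{dH}{d\log t}\le-(x-\alpha)^\top K(x-\alpha)+\|x-\alpha\|\,\|\varepsilon\|.\tag{6}$$

*Bounded times.* On a bounded interval, $A\le nt$ and $M_i-\Psi_i\to0$ in $L^2$. By (4) and Grönwall's inequality, $\Psi$ converges to the solution of $\dot{\bar m}=Kg(\bar m)$, $\bar m(0)=0$.

Along this solution $\frac d{dt}\sum_i\ell(\bar m_i)=-g^\top Kg$, which forces every $\bar m_i\to\infty$. Hence $\bar x=te^{-\bar m}$ obeys (6) with $\|\varepsilon\|=o(\|\bar x\|)$, and so $\bar x\to\alpha$. The limiting value of $A$ is then $O(\log t)$.

*All times up to $t_w$.* Fix $h\in(0,1]$ and a large $t_0$ with $H(\bar x(t_0))<h/2$. For large $w$ we have $H(x(t_0))<h$. As long as $H\le h$ and $t_0\le t\le t_w$,
$$\sum_iG_i\le C/t,\qquad A\le C\log t,\qquad\Psi_i\ge\log t-C,$$
with $C$ independent of $h$ and $t_0$. Because $\log t_w=o(w)$, we get $A/w=o(1)$ and $A^2/w=o(\log t)$. Hence $\|\varepsilon\|\le Ct_0^{-1/2}+o(1)$.

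If $t_0$ is large enough, (6) is negative near $\{H=h\}$, so $H\le h$ up to time $t_w$. Since $h$ is arbitrary, $x(t_w)\to\alpha$. By (5), $tG$ is also uniformly close to $\alpha$ on $[t_0,t_w]$. Integrating (4) gives $\theta_j=\frac Tw(\alpha\cdot z^j+o(1))$.

*The diagnostics.* Using $\alpha^\top K\alpha=\gamma^{-2}$, we obtain
$$m_i=T\big((K\alpha)_i+o(1)\big),\qquad\|\theta\|^2\sim\frac{T^2}{w\gamma^2},\qquad m_i-\Psi_i=\frac p{2q}\frac{T^2}w\big(v_i+o(1)\big).$$
Consequently
$$t\,g(m_i)\sim x_i\exp\Big(-\frac p{2q}\frac{T^2}w\big(v_i+o(1)\big)\Big).\tag{7}$$

For $p=0$ the same argument gives $tg(m)\to\alpha$, and (1) gives $\hat\lambda_0\sim w/(2tT)$. With $p=0$ and frozen units, all error terms involving $A$ are absent. In that case the formula for $\hat\lambda_0$ holds for every $T\to\infty$.

In case (b), (7) gives $tg(m)\to\beta$. Substitute into (1), using $\|\nabla\mathcal L\|^2=w\,g^\top K_wg$ and $\beta^\top K\alpha=\sum_i\beta_i$.

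In case (c), (7) gives $tg(m)\to0$, so $\hat\lambda/\hat\lambda_0\to0$. Moreover $g(m_i)=o(g(m_k))$ for $i\ne k$. This follows from (7) if $(K\alpha)_i=1$, and from the formula for $m_i$ otherwise. Now (1) gives $R^2_{\rm grad}\to\gamma^2/K_{kk}$.

Finally, $\hat\lambda\asymp\frac wT\max_ig(m_i)$ in every case. Thus $\log(w/2\hat\lambda)\sim T$, and Lemma 1 completes (a). ∎

## B Large deviations of the mask

**Setup.** Put $P=\log(1/p)$. We have $\psi(u)\le u$ and $\psi(u)\le P-u_-$, where $u_-=\max(-u,0)$. The derivative $\psi'$ decreases from $1/q$ to $0$.

**Lemma 2 (Reverse Chernoff bound).** *Uniformly in $u\in\mathbb R^w$, the sum $X=\sum_j\zeta_ju_j$ satisfies*
$$\log\mathbb P(X\le0)\ge-\sup_{s\ge0}\sum_j\psi(su_j)-O(w^{2/3}).$$

*Proof.* If all $u_j\ge0$, this holds with no error term. Otherwise the supremum is attained at some $s$. Tilting by $e^{-sX}$ gives a product measure $\tilde{\mathbb P}$ with $\tilde{\mathbb E}X\le0$ and ${\rm KL}(\tilde{\mathbb P}\|\mathbb P)=\sum_j\psi(su_j)$.

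Define $\mathbb Q$ as follows. Independently for each $j$, set $\zeta_j$ to a value minimizing $\zeta_ju_j$ with probability $\epsilon$, and otherwise draw it from $\tilde{\mathbb P}$. Let $-B<0$ be the minimum of $X$. Then $\mathbb E_{\mathbb Q}(X+B)\le(1-\epsilon)B$, so Markov's inequality gives $\mathbb Q(X\le0)\ge\epsilon$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean at most $\sum_j\psi(su_j)+C\epsilon w$, by convexity of KL. Its variance is at most $Cw$. Chebyshev's inequality gives
$$\mathbb P(X\le0)\ge\tfrac\epsilon2\exp\Big(-\sum_j\psi(su_j)-C\epsilon w-\sqrt{2Cw/\epsilon}\Big).$$
Take $\epsilon=w^{-1/3}$. ∎

For the rest of this appendix both assumptions hold, and $z$ ranges over the box $\delta\le y_iz_i\le1$.

**A ratio bound.** Suppose a random pair $(x,z)$ satisfies $\mathbb E\psi(s_ixz_i)\ge v>0$ for all $i$, where $s_i>0$. The two bounds on $\psi$ give
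$$s_i\,\mathbb E(y_ix)_+\ge v,\qquad s_i\,\mathbb E(y_ix)_-\le P/\delta.\tag{8}$$
So $x$ takes both signs, and $s_k/s_i\le P/(\delta v)$ whenever $y_k\ne y_i$. Hence all the ratios $s_k/s_i$ are bounded.

**Proof of Proposition 1, existence.** The rule $b=\epsilon z^\top K^{-1}\mathbf 1$ has $F_i(1)=\epsilon+O(\epsilon^2)$, so $V>0$. For a probability vector $a$ and $s\in(0,\infty)^n$, put
$$D(a,s)=\Big\langle\sup_{x\in\mathbb R}\sum_ia_i\psi(s_ixz_i)\Big\rangle,\qquad V(s)=\min_aD(a,s).$$
The minimum exists by lower semicontinuity. If $a$ charges only one class, then $D=P$. If it gives each class mass $1/2$, then $D\le P/2$. So a minimizer charges both classes.

For $a$ charging both classes, the inner supremum has a unique maximizer $b_{a,s}(z)$, jointly continuous in $(a,s,z)$. By the envelope theorem, $\partial D/\partial a_i=\langle\psi(s_ib_{a,s}z_i)\rangle$. At a minimizing $a$ these derivatives are all at least $V(s)$, with equality on $\operatorname{supp}a$.

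Every $b$ satisfies $\sum_ia_iF_i(s_i)\le D(a,s)$, with equality only if $b=b_{a,s}$ on $\operatorname{supp}\nu$. Thus $V(s)=\max_b\min_iF_i(s_i)$, with a unique maximizer on $\operatorname{supp}\nu$, and $V=\sup_sV(s)$.

The function $V(s)$ is scale invariant. It is upper semicontinuous, being an infimum of the continuous functions $D(a,\cdot)$ over those $a$ that charge both classes. By (8), it attains its supremum.

The corresponding $b$ takes both signs. Each $F_i$ is therefore strictly concave, tends to $-\infty$, and has a unique maximizer, which is positive. Replace each $s_i$ by that maximizer. Then $V\ge V(s)\ge\min_iF_i(s_i)\ge V$, so $b=b_{a,s}$ on $\operatorname{supp}\nu$ for the new $s$ and its minimizing $a$.

Extend $b$ to the box by this formula, and take $\kappa_i\propto a_is_i$. The first-order condition for $b_{a,s}$ is (2), which now holds on the whole box. ∎

Fix these $b$, $s$ and $\kappa$, and write $I_i=I_i(b)$.

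**Lemma 3 (Stability).** *Suppose that $\sup_{\sigma\ge0}\frac1w\sum_j\psi(\sigma\theta_jz^j_i)\ge V-o(1)$ for each $i$. Then $\theta=\rho_wd$ for some $\rho_w>0$ and some $d$ with*
$$\frac1w\sum_j|d_j-b(z^j)|\to0.\tag{9}$$

Applied to $\theta_j=b'(z^j)$ for another optimal rule $b'$, this gives the uniqueness in Proposition 1.

*Proof.* Choose $\sigma_i>0$ attaining the suprema up to $o(1)$. Fix $k\in\operatorname{supp}\kappa$, and put $\rho_w=s_k/\sigma_k$ and $r_i=\rho_w\sigma_i$. Then $r_k=s_k$, and $r_i\asymp1$ by (8).

Let $u_{ij}=s_ib(z^j)z^j_i$ and
$$\Delta(x,u)=\psi(u)+\psi'(u)(x-u)-\psi(x)\ge0.$$
By (2), the terms linear in $d_j$ cancel in the following sum:
$$\sum_{i,j}\frac{\kappa_i}{wr_i}\Delta(r_id_jz^j_i,u_{ij})=\sum_{i,j}\frac{\kappa_i}{wr_i}\Big[\psi(u_{ij})-u_{ij}\psi'(u_{ij})-\psi(r_id_jz^j_i)\Big].$$
For $i\in\operatorname{supp}\kappa$, the average over $j$ of the first two terms tends to $F_i(s_i)-s_iF_i'(s_i)=V$. So the sum is $o(1)$.

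Take $C_1$ large. If $|d_j|>C_1$, some $i\in\operatorname{supp}\kappa$ has $d_jz^j_i\le-\delta|d_j|$, because $\kappa$ charges both classes. For that $i$ we have $\Delta\ge c|d_j|$, since $\psi'(u_{ij})$ stays bounded away from $\psi'(-\infty)=1/q$. If $|d_j|\le C_1$, the term $i=k$ has $\Delta\ge c(d_j-b(z^j))^2$. Together these bounds give (9). ∎

**Lemma 4 (Local asymptotics).** *Let $d$ satisfy (9), and put $X_i=\sum_j\zeta_jd_jz^j_i$. There are numbers $N_i=e^{-I_iw+o(w)}$ such that*
$$\frac{\mathbb Eh_w(X_i)}{N_i}\to\int h(x)e^{s_ix}\,dx$$
*whenever the $h_w$ are continuous, converge locally uniformly to $h$, and satisfy $|h_w(x)|e^{s_ix}\le Ce^{-c|x|}$.*

*Proof.* Choose $\epsilon_w\to0$ so that all but $o(w)$ units have $|d_j-b(z^j)|\le\epsilon_w$. By (9), the exceptional units contribute at most $o(w)$ to $X_i$. Condition on their masks. It suffices to treat $X=x_w+\sum_j\zeta_ju_j$, where the sum runs over the other units, $u_j=d_jz^j_i$, and $x_w=o(w)$ is an arbitrary sequence. The result is then uniform in the conditioning, and we average the normalizing constants.

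The concave functions $-\frac1w\log\mathbb Ee^{-\sigma X}$ converge to $F_i(\sigma)$, so their maximizers $\sigma_w$ tend to $s_i$. Tilt by $e^{-\sigma_wX}$. Then $X$ has mean zero and variance $B_w^2\asymp w$. Its summands are independent and bounded, and each takes two values with probabilities bounded away from zero. Its characteristic function satisfies
$$|\varphi(\omega)|\le\exp\Big(-c\sum_j\sin^2(\omega u_j/2q)\Big).$$

Since $\operatorname{supp}\nu$ is connected and $b$ takes both signs on it, $b(z)z_i$ takes an interval of values there. Hence $\langle\sin^2(\omega bz_i/2q)\rangle>0$ for $\omega\ne0$. So $\varphi$ is exponentially small on compact sets avoiding $0$. Near $0$ we have $|\varphi(\omega)|\le e^{-cw\omega^2}$, and $\varphi(\omega/B_w)\to e^{-\omega^2/2}$.

Fourier inversion now gives
$$\sqrt{2\pi}\,B_w\,\tilde{\mathbb E}f(X)\to\int f$$
for $f(x)=e^{\mathrm i\omega x}(\sin(\epsilon x)/\epsilon x)^2$, for all real $\omega$ and all $\epsilon>0$. Lévy's continuity theorem extends this to continuous $f$ of compact support. The Berry–Esseen theorem gives $\tilde{\mathbb P}(X\in[x,x+1])\le C/\sqrt w$ for all $x$, which controls the tails.

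Finally, $\mathbb Eh_w(X)=\mathbb Ee^{-\sigma_wX}\cdot\tilde{\mathbb E}[h_w(X)e^{\sigma_wX}]$. Take $N_i=\mathbb Ee^{-\sigma_wX}/(\sqrt{2\pi}B_w)$. ∎

## C Exponential times and convergence

**Setup.** We use the elementary bounds
$$g(u)\le\ell(u)\le e^{-\sigma u}/\sigma\quad(0<\sigma\le1),\qquad\ell(u)\ge\tfrac12e^{-u}\quad(u\ge0).\tag{10}$$
For $0<\sigma<1$ we also have
$$\int g(u)e^{\sigma u}du=\frac\pi{\sin\pi\sigma},\qquad\frac{\int u\,g(u)e^{\sigma u}du}{\int g(u)e^{\sigma u}du}=-\pi\cot\pi\sigma.\tag{11}$$
Convexity of $\mathcal L_p$ gives a standard inequality for the flow. For every $\theta'$,
$$\frac{t^2}{w^2}\|\nabla\mathcal L_p(\theta)\|^2+\frac{2t}w\big(\mathcal L_p(\theta)-\mathcal L_p(\theta')\big)+\|\theta-\theta'\|^2\le\|\theta'\|^2.\tag{12}$$
Indeed, the left side is nonincreasing in $t$.

**Proof of Theorem 2.** By (10), the vector $\theta'_j=\rho_0b(z^j)$ has $\mathcal L_p(\theta')\le e^{-Vw+o(w)}$. By (12) in the case of the flow, and trivially for the minimizer,
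$$\mathcal L_p(\theta)\le e^{-Vw+o(w)},\qquad\|\nabla\mathcal L_p(\theta)\|\le e^{-(V+c)w}.\tag{13}$$
Since $\mathbb E\ell(M_i)\ge\log2\cdot\mathbb P(M_i\le0)$, Lemmas 2 and 3 give $\theta=\rho_wd$ with (9). Thus $M_i=\rho_wX_i$.

*Step 1: the scale is bounded.* The function
$$r\mapsto\sum_i\mathbb E[X_ig(rX_i)]=-\frac d{dr}\mathcal L_p(rd)$$
is decreasing. By (13), its absolute value at $\rho_w$ is at most $Cwe^{-(V+c)w}$. At $r=3\max_is_i$, Lemma 4 and (11) show that every term is negative and that the sum is at most $-e^{-Vw+o(w)}$. So $\rho_w\le3\max_is_i$ eventually. Pass to a subsequence with $\rho_w\to\rho$.

*Step 2: $\rho\ge\rho_0$.* Suppose $\rho<s_i$, and tilt by $e^{-M_i}$. Under the tilt, $X_i/w$ has mean tending to $F_i'(\rho)>0$. Its variance tends to zero, because $\max_j|d_j|=o(w)$ and $\sum_j|d_j|=O(w)$. By (10),
$$\mathbb E\ell(M_i)\ge\big(\tfrac12-o(1)\big)\mathbb Ee^{-M_i}=e^{-F_i(\rho)w+o(w)}.$$
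So (13) forces $F_i(\rho)\ge V$. This holds for every $i$ with $\rho<s_i$, which proves the claim.

*Step 3: the cotangent equation.* Put $\bar G=\sum_iG_i$. Apply Lemma 4 to an example with $I_i=V$ and a bump function supported in $[-1,0]$. Together with (10) and (13), this shows that both $\bar G$ and $\mathcal L_p(\theta)$ equal $e^{-Vw+o(w)}$.

Pass to a subsequence with $G_i/\bar G\to\kappa'_i$, and put $E_i=\mathbb E[M_ig(M_i)]/G_i=O(w)$. By (13),
$$\sum_i\frac{G_i}{\bar G}E_i=-\frac{\theta\cdot\nabla\mathcal L_p(\theta)}{\bar G}\to0.\tag{14}$$

If $s_i<\rho$, then Lemma 4 and (11) give $E_i\to-\pi\cot(\pi s_i/\rho)$ and $G_i\asymp N_i$. In particular $\kappa'_i=0$ unless $I_i=V$.

If $s_i\ge\rho$, then $E_i\to+\infty$. To see this, fix $L$. The integral of $(\rho x-L)g(\rho x)e^{s_ix}$ converges at $-\infty$ and diverges to $+\infty$ at $+\infty$. Cutting off the far right tail lowers the function and leaves a positive integral. So Lemma 4 gives $\mathbb E[(M_i-L)g(M_i)]>0$ eventually.

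It follows from (14) that $\kappa'_i=0$ when $s_i\ge\rho$, and that
$$\sum_{i:\kappa'_i>0}\kappa'_i\cot(\pi s_i/\rho)\ge0.$$
If $\rho>\rho_0$, every example with $s_i\ge\rho$ has $F_i(\rho)>F_i(\rho_0)\ge V$. Then $G_i/\bar G\le\mathbb Ee^{-M_i}/\bar G$ is exponentially small, so the inequality is an equality. Hence $\rho=\max(\rho_0,\rho_{\kappa'})$.

*Step 4: $\kappa'$ is a multiplier.* Take any sequence of units $j=j_w$ with $z^j\to z$ and $d_j\to\bar d\in[-\infty,\infty]$. Let $i\in\operatorname{supp}\kappa'$, and let $X'_i$ be $X_i$ with unit $j$ omitted. Lemma 4 applies to $X_i'$ and gives
$$\frac{\mathbb Eg\big(\rho_w(X_i'+d_jz^j_i/q)\big)}{\mathbb Eg(\rho_wX'_i)}\to e^{-s_i\bar dz_i/q}.$$
For infinite $\bar d$ this follows from the finite case by monotonicity. Therefore $\mathbb E[\zeta_jg(M_i)]/G_i\to\psi'(s_i\bar dz_i)$.

Examples outside $\operatorname{supp}\kappa'$ have $\mathbb E[\zeta_jg(M_i)]\le G_i/q=o(\bar G)$. Since $\partial_j\mathcal L_p(\theta)=o(\bar G)$, we conclude that
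$$\sum_i\kappa'_iz_i\,\psi'(s_i\bar dz_i)=0.\tag{15}$$

By (9), every $z\in\operatorname{supp}\nu$ arises in this way with $\bar d=b(z)$. So $\kappa'$ is a multiplier, and in particular it charges both classes. Then (15) rules out $\bar d=\pm\infty$. Thus $\max_j|d_j|=O(1)$, and (9) holds in mean square.

*Step 5: the diagnostics.* We now have $m_i/w\to\rho\langle bz_i\rangle$ and $\|\theta\|^2/w\to\rho^2\langle b^2\rangle$. Substituting into (1) gives the limits for $\hat\lambda$ and $R^2_{\rm grad}$. The upper bound on the latter follows from
$$\gamma^{-2}\min_i\langle bz_i\rangle\le\langle b\,(\alpha\cdot z)\rangle\le\gamma^{-1}\langle b^2\rangle^{1/2}.$$

Since $\psi(u)<u$ for $u\ne0$, we have $\rho\langle bz_i\rangle>F_i(\min(\rho,s_i))\ge V$ for every $i$. So $\Gamma>V$.

Finally, let $s_l=\max_is_i$ and take $i$ with $y_i=-y_l$. By (8), $\langle bz_i\rangle\le\langle(y_lb)_-\rangle\le P/(\delta s_l)$. Since $\rho\le2s_l$, this gives $\Gamma\le2P/\delta$. ∎

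**Proof of Theorem 3.** Appendix A gives $\hat\lambda_0=e^{-\tau w+o(w)}$, so (b) follows from Theorem 2.

For (a), fix a small $\epsilon>0$. Choose a rule $b$ and numbers $s_i>0$ with $F_i(s_i)\ge\tau-\epsilon$ for all $i$. Apply (10) and (12) to $\theta'_j=(\max_is_i)\,b(z^j)$. Letting $\epsilon\to0$ gives $\mathcal L_p(\theta)\le e^{-\tau w+o(w)}$. In particular $m_i>0$, by Jensen's inequality.

Let $N$ be the number of kept units. Then $\mathbb E[M_i\mid N]=m_iN/(qw)$, so Jensen's inequality and (10) give
$$\mathbb E\ell(M_i)\ge\tfrac12\mathbb Ee^{-m_iN/(qw)}=\tfrac12e^{-w\psi(m_i/w)}.$$
Thus $\psi(m_i/w)\ge\tau-o(1)$. Since $\psi(\tau)<\tau$, this forces $m_i\ge(\tau+c)w$. As $\|\theta\|^2\ge m_i^2/w$, formula (1) gives $0<\hat\lambda\le Ce^{-(\tau+c)w}$. ∎

**Proof of Corollary 1.** Let $U$ be one of the symmetries. The rule $\pm b(Uz)$, with the sign of $U$, is optimal and has the same $L^2(\nu)$ norm as $b$. By uniqueness it equals $b$. So all the $F_i$ coincide, and we may normalize $s_i=1$. Then $\rho_0=1$, and (3) gives $\rho=2$.

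Averaging a multiplier over the group shows that the uniform vector is a multiplier. Hence $b(z)$ maximizes $x\mapsto\sum_i\psi(xz_i)$. At $p=1/2$ we have $\psi(u)=\log2-\ell(2u)$, so $2b(z)$ minimizes $x\mapsto\sum_i\ell(xz_i)$. ∎

**Proof of Corollary 2.** In both settings $g(m_i)=o(g(m_k))$ for $i\ne k$, and $\|\theta\|^2\asymp m_k^2/w$ with $m_k\to\infty$. Since $m_k^2/w\le Q_k$ and $Q_i\le C\|\theta\|^2$, we get $Q_i=O(Q_k)$ and $\|\nabla Q_i\|\le C\|\theta\|=o(Q_k\sqrt w)$.

As $u\to\infty$, $\ell''(u)\sim g(u)$ and $\ell'''(u)\sim-g(u)$. Hence
$$\nabla\mathcal R_2=\frac{pQ_k}{2q}\big(\nabla\mathcal L+o(\|\nabla\mathcal L\|)\big),$$
which gives both claims. ∎

## D Related work on the implicit bias of dropout

The penalty $\mathcal R_2$ is due to Wager, Wang and Liang [3], and Wei, Kakade and Ma [4] develop related approximations for deep networks. Helmbold and Long [5] study the exact logistic criterion. They prove that it has a unique minimizer exactly when every feature takes both signs in $y_i\phi_j(x_i)$. They also show that the Taylor approximation can be misleading, and construct distributions separating dropout from $\ell_2$ regularization. Theorem 2 determines that minimizer for a general class of wide layers.

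The product formula for $\mathbb Ee^{-M_i}$ appears in [10]. Wager, Fithian, Wang and Liang [11] show, in a Poisson topic model, that the clean error is bounded by a power of the dropout error, up to a Berry–Esseen term. This is the closest antecedent of the inequality $\Gamma>V$. They also describe dropout as interpolating toward naive Bayes as $p\to1$.

Chizat, Marion and Yesbay [6] classify infinite-width limits of dropout over bounded horizons, and Maass and Chizat [7] treat residual networks. Mianjy and Arora [13] prove convergence and generalization bounds for logistic dropout training in the kernel regime. Our results concern horizons that grow with the width, up to convergence, and locate the time at which the penalty becomes effective.

Without dropout, the maximum-margin limits of gradient descent and of ridge regularization are known [8, 9]. Appendix A reproves them in a form uniform in $w$. Lemma 4 is a version of the Bahadur–Rao asymptotics [12], proved by the usual tilting and nonlattice local limit argument.
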